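# ADAPTIVE SYNTHESIS OF TWO-LAYER NETWORKS, TWO UNITS AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks grown by adaptive synthesis are compared with networks in which all parameters are optimized jointly. We treat two-layer networks of threshold or rectified linear units in two settings: Gaussian inputs without bias terms, and certain Student inputs with arbitrary bias terms. The input density may be changed by a factor bounded above and below. Each step of the synthesis appends a nearly best pair of directions and refits the linear coefficients. For every target of norm one, the squared error after $t$ steps exceeds that of the best $k$-unit network by at most $\exp\{-ct/(k\log^{5/2}(t+k))\}$. The constant does not depend on the dimension, and nothing is assumed about the weights of the competing network. No such bound holds when threshold units are appended singly. For threshold units on a separated grid, with bounded responses and a known reference input distribution, a complexity regularized synthesis has risk within a factor $O(\log^{7/2}n)$ of the index of resolvability. In fixed dimension it requires only polynomially many convex minimizations.

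## I. INTRODUCTION

Barron [1] bounds the risk of a network estimator by the index of resolvability, the best available sum of approximation error and complexity per observation. His estimator is a global minimizer of a multimodal criterion. He observes that adaptive synthesis, in which a network is enlarged a little at a time, seems to do nearly as well in practice, and he leaves open the gap between this observation and the theory. Here we close that gap, up to logarithmic factors, for two basic kinds of units and a restricted family of input distributions.

The established theory of greedy network fitting begins with Jones [2] and Barron [3] and is developed statistically in [4]. Its guarantees depend on the sum of the absolute output weights of the competing network. They give an error of order $t^{-1/2}$ after $t$ steps, and Siegel and Xu [5] improve the exponent by an amount of order $1/d$ in dimension $d$. These bounds do not improve when the target has a much better approximation by a few units, so they do not yield the index of resolvability.

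Comparisons with the best $k$-term approximation are known when small subsets of the dictionary are well conditioned [6,7,8]. Network dictionaries do not have this property, since neighboring units are almost identical. For general dictionaries there are computational obstructions [9].

We show that conditioning is unnecessary if units are appended in pairs. The main step is an inequality: whenever $k$ new units can jointly reduce the squared error by some amount, two new units can obtain a fraction $1/k$ of that reduction, apart from a logarithm. For step functions of one variable, the use of pairs goes back to circular binary segmentation [10]. In several variables the difficulty is that units can form nested clusters with large cancelling coefficients. Such clusters are analyzed by Hermite expansions in [11], for the different purpose of learning a narrow network.

Our proof solves a dual interpolation problem in the manner of Whitney [12]. As in [13], the partition of unity is probabilistic. Ours comes from maximum likelihood in an auxiliary model, controlled by the usual affinity bound (see, e.g., [14]). Dependence on the dimension is removed by bounding the rank of a quadratic form. This idea is related to Vybíral's variant of the Schur product theorem [15], and the rank reduction is of Nyström type [16].

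The results do not cover smooth sigmoids, deeper networks, general input distributions, or bias terms with Gaussian inputs. The search for a good pair, like the search for one unit in [2,3], is not shown to be efficient in high dimensions.

The approximation theorem is given in Section II, and the interpolation lemma behind it in Section III. Section IV bounds the statistical risk, and Section V treats classification.

## II. NETWORK APPROXIMATION

Let $\gamma$ be the standard Gaussian distribution on $\mathbf R^d$, $d\ge2$. Subscripts on norms and inner products indicate the measure in $L^2$. A *direction* is a unit vector $a$, with $a$ and $-a$ counted as the same direction. Put
$$\operatorname{dist}(a,b)=\min(|a-b|,|a+b|),\qquad s_a(x)=\operatorname{sgn}(a\cdot x).$$

Let $\mathcal P$ be the space of constants (the *threshold case*) or of linear forms (the *rectified case*). Let $\mathcal P_0$ be either $\mathcal P$ or $\{0\}$. The networks with a finite set $V$ of directions form the linear space
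$$\mathcal N(V)=\Big\{p_0+\sum_{a\in V}p_as_a:\ p_0\in\mathcal P_0,\ p_a\in\mathcal P\Big\}.$$
In the rectified case this contains $|a\cdot x|=2(a\cdot x)_+-a\cdot x$. Conversely, $(v\cdot x)s_a$ is the $L^2(\gamma)$ limit of $(|(a+\epsilon v)\cdot x|-|a\cdot x|)/\epsilon$. Thus a network with $k$ directions is a limit of networks with $2k$ rectified linear units and a linear term.

We assume that the input distribution $\mu$ satisfies
$$\kappa^{-1}\|h\|_\gamma^2\le\|h\|_\mu^2\le\kappa\|h\|_\gamma^2\quad\text{for every network }h.\tag{1}$$
This holds with $\kappa=1$ in the following cases.

(A) *Networks without bias terms.* Take $\mathcal P_0=\mathcal P$ and $\mu=\gamma$. By homogeneity, any spherically symmetric distribution without an atom at zero may be used instead, provided $E|X|^2=d$ in the rectified case.

(B) *Networks with bias terms.* Take $\mathcal P_0=\{0\}$ and $X=(1,X')$, where $X'\in\mathbf R^{d-1}$ has density proportional to $(1+|x'|^2)^{-m-d/2}$. Here $m=0$ in the threshold case and $m=1$ in the rectified case. These are Student distributions with one and three degrees of freedom. To verify (1), write $h(x_1,x')^2=x_1^{2m}h(1,x'/x_1)^2$ and integrate with respect to $\gamma$. The direction $(1,0,\dots,0)$ supplies the constant or affine term.

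Multiplying either distribution by a density between $1/\kappa$ and $\kappa$ gives (1) with that $\kappa$.

**Definition:** Given $f^*\in L^2(\mu)$, *synthesis by pairs* starts with $V_0=\emptyset$ and takes $f_t$ to be the projection of $f^*$ on $\mathcal N(V_t)$. It sets $V_{t+1}=V_t\cup\{a,b\}$, where $a,b$ is any pair that achieves at least half of the supremum, over pairs, of the reduction in squared error.

Let $\sigma_k(f^*)$ be the infimum of $\|f^*-g\|_\mu$ over all networks $g$ with at most $k$ directions.

**Synthesis Approximation Theorem:** *There is an absolute constant $c>0$ such that, under (1), for every $d$, every $f^*\in L^2(\mu)$ and all $t,k\ge1$,*
$$\|f^*-f_t\|_\mu^2\le\sigma_k^2(f^*)+\|f^*\|_\mu^2\exp\Big\{-\frac{ct}{\kappa^2k\log^{5/2}(t+k)}\Big\}.\tag{2}$$

Remarks: The procedure does not use $k$ and never moves a direction once chosen. If $\sigma_k(f^*)=O(k^{-\alpha})$ for some $\alpha>0$, then taking $k$ to be a small multiple of $t/\log^{7/2}t$ gives
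$$\|f^*-f_t\|_\mu=O\big((t/\log^{7/2}t)^{-\alpha}\big).$$
So every polynomial rate attained by global optimization is attained by synthesis, up to logarithms. The procedure commutes with invertible linear changes of the inputs. Hence (2) holds with $\kappa=1$ for every nondegenerate centered Gaussian distribution.

The theorem rests on the following inequality.

**Pair Lemma:** *Suppose $W$ has at most $k$ directions and $V\cup W$ has at most $N$, where $k\ge1$ and $N\ge2$. Let $\ell$ be a linear functional on $\mathcal N(V\cup W)$ that vanishes on $\mathcal N(V)$ and satisfies*
$$|\ell(p(s_a-s_b))|\le\eta\|p(s_a-s_b)\|_\gamma\quad\text{for }p\in\mathcal P,\ a,b\in\pm(V\cup W).\tag{3}$$
*Then, with $C$ an absolute constant,*
$$\ell(h)^2\le Ck(\log N)^{5/2}\eta^2\|h\|_\gamma^2\quad\text{for all }h\in\mathcal N(V\cup W).\tag{4}$$

The number of units already present enters (4) only through a logarithm. The passage from such an inequality to geometric convergence is standard; compare [7].

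*Proof of the theorem.* Let $g$ have direction set $W$, with $|W|\le k$, and fix $i<t$. Let $\ell=\langle f^*-f_i,\cdot\rangle_\mu$, and let $h$ be the projection of $f^*-f_i$ on $\mathcal N(V_i\cup W)$. Then $\ell$ vanishes on $\mathcal N(V_i)$, and
$$\ell(h)=\|h\|_\mu^2\ge\|f^*-f_i\|_\mu^2-\|f^*-g\|_\mu^2.$$
If $\Gamma$ is the supremum of the reductions offered by pairs, then (3) holds with $\eta^2=\kappa\Gamma$. By (4) and (1),
$$\|h\|_\mu^2\le C\kappa^2k\log^{5/2}(2t+k)\,\Gamma.$$
As long as the excess of $\|f^*-f_i\|_\mu^2$ over $\|f^*-g\|_\mu^2$ is positive, each step therefore removes at least a fraction $c/(\kappa^2k\log^{5/2}(t+k))$ of it. The excess never increases. Iterate, and take the infimum over $g$. ∎

**Single Unit Proposition:** *In the threshold case with $d=2$ and $\mu=\gamma$, for every $T$ and $\epsilon>0$ there is a target with $\|f^*\|_\gamma\le1+\epsilon$ and $\sigma_2(f^*)\le\epsilon$ for which $T$ steps, each appending the best single direction and refitting, leave an error of at least $1-\epsilon$.*

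*Proof.* This is the familiar failure of binary segmentation on a short segment [10]. We use odd functions of the polar angle, taken modulo $\pi$. Appending a direction then permits one more jump.

Suppose the target is a nowhere vanishing step function not yet fitted exactly. We claim that a best new jump $\theta$ must be a jump of the target. At the first step, the reduction is a strictly convex function of $\theta$ on each interval where the target is constant. At later steps, for $\theta$ between adjacent chosen jumps $\alpha,\beta$, the reduction is proportional to
$$I(\theta)^2/((\theta-\alpha)(\beta-\theta)),$$
where $I$ is the integral of the residual from $\alpha$. On an interval of constancy $I$ is affine, so $|I(\theta)|-\lambda\sqrt{(\theta-\alpha)(\beta-\theta)}$ is strictly convex for $\lambda>0$. This excludes a positive interior maximum and proves the claim.

Fix such a step function $u$ with more than $T$ jumps and norm $\epsilon/2$. Let $f^*=u+w$, where $w$ is the indicator, scaled to norm one, of an interval shrinking to a continuity point of $u$. Then $\sigma_2(f^*)\le\epsilon$, and $w\to0$ weakly. Given any set of at most $T$ jumps of $u$, the best remaining jump of $u$ is, in the limit, strictly better than either endpoint of the interval. There are finitely many such sets. So for a short enough interval the first $T$ steps use only jumps of $u$, and the projection of $w$ on their span has norm at most $\epsilon/2$. ∎

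## III. INTERPOLATION

For an even $C^1$ function $F$ on the unit sphere, let $\nabla F$ denote the gradient of its extension $|y|F(y/|y|)$. For $u\in L^2(\gamma)$ put $\Phi u(a)=\langle u,|a\cdot x|\rangle_\gamma$. Differentiation under the integral gives
$$v\cdot\nabla\Phi u(a)=\langle u,(v\cdot x)s_a\rangle_\gamma.\tag{5}$$

A *field* on a finite set $\mathcal E$ of directions is an odd map $D:\pm\mathcal E\to\mathbf R^d$. Its norm $[D]$ is the least number such that, for all $a,b\in\pm\mathcal E$,
$$|D(a)-D(b)|\le[D]\,|a-b|^{1/2},\qquad|(D(a)-D(b))\cdot b|\le[D]\,|a-b|^{3/2}.\tag{6}$$
Taking $b=-a$ shows that $|D(a)|\le[D]$.

**Interpolation Lemma:** *Let $V,W,k,N$ be as in the Pair Lemma, and let $D$ be a field on $\mathcal E=V\cup W$ that vanishes on $V$. There is an even $u\in L^2(\gamma)$ with $\nabla\Phi u=D$ on $\mathcal E$ and*
$$\|u\|_\gamma^2\le Ck(\log N)^{5/2}[D]^2,\tag{7}$$
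*where $C$ is an absolute constant.*

*Proof of the Pair Lemma.* In the rectified case define $D$ by $v\cdot D(a)=\ell((v\cdot x)s_a)$. Polar coordinates in a plane containing $a$ and $b$ give
$$\|(v\cdot x)(s_a-s_b)\|_\gamma^2\le C|v|^2|a-b|.$$
Also $|b\cdot x|\le|(a-b)\cdot x|$ wherever $s_a\ne s_b$. Hence (3) implies $[D]\le C\eta$. The even function $u$ of the Interpolation Lemma is orthogonal to linear forms. By (5), $\ell(h)=\langle u,h\rangle_\gamma$ on $\mathcal N(V\cup W)$, and (4) follows.

In the threshold case, regard the directions as lying in $\mathbf R^{d+1}$, with last coordinate zero, and put $D(a)=(0,\dots,0,\ell(s_a))$. Since $\|s_a-s_b\|_\gamma^2\le2|a-b|$, again $[D]\le C\eta$. Now $\ell(h)=\langle u,x_{d+1}h\rangle_\gamma$, and $\|x_{d+1}h\|_\gamma=\|h\|_\gamma$. ∎

*Proof of the Interpolation Lemma.* We may suppose that $V$ and $W$ are disjoint and that $[D]=1$. It suffices to find an even $u$ satisfying (7) and
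$$[D-\nabla\Phi u]\le1/N.\tag{8}$$
Indeed, we can then apply this weaker assertion repeatedly to the remainders, with $V=\emptyset$ and $k=N$. The further corrections have total norm at most $C\sqrt N(\log N)^{5/4}\sum_{i\ge1}N^{-i}$, which is absorbed in (7).

Let $A\ge1$ be an absolute constant, fixed at the end. Until then, $C$ and $c$ denote absolute constants that do not depend on $A$. For a sufficiently large absolute $C_1$, and $j\ge0$, put
$$\epsilon=N^{-A},\qquad\Lambda=\lceil C_1A\log N\rceil,\qquad\rho_j=2^{-j},\qquad L_j=4^j\Lambda.$$

Choose nested sets $W_0\subset W_1\subset\cdots\subset W$, with $W_j$ maximal subject to its points being more than $\rho_j$ from each other and from $V$. Put $W_j=\emptyset$ for $j<0$. For $b\in\mathcal E$, let $\pi_j(b)$ be a nearest point of $V$ if $\operatorname{dist}(b,V)\le\rho_j$. Otherwise let it be a point of $W_j$ within $\rho_j$ of $b$.

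**Step 1. An auxiliary estimation problem.** For a unit vector $y$, let $P_y$ make $x_1,x_2,\dots\in\mathbf R^d$ independent, each with density $(y\cdot x)^2$ relative to $\gamma$. The density of the first $q$ of them is $\phi_y^2$, where
$$\phi_y=\prod_{i\le q}(y\cdot x_i),\qquad\langle\phi_y,\phi_{y'}\rangle=(y\cdot y')^q\quad\text{in }L^2(\gamma^q).\tag{9}$$

Let $b_j$ be a maximum likelihood estimate over $\mathcal E$ based on the first $L_j$ observations, and put $z_j=\pi_j(b_j)$. If two directions make an angle $\theta\le\pi/2$, their affinity is
$$\int|a\cdot x||b\cdot x|\,d\gamma=\frac2\pi\Big(\sin\theta+\big(\frac\pi2-\theta\big)\cos\theta\Big)\le1-c\theta^2.$$
Apply Markov's inequality to the square root of each likelihood ratio and sum over $\mathcal E$. For $a\in\mathcal E$ and $s\ge1$ this gives
$$P_a\{\operatorname{dist}(b_j,a)>s\rho_j/2\}\le Ne^{-cs^2\Lambda}\le\epsilon^{s^2}.\tag{10}$$

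For $z\in\pm\mathcal E$, let $T_z$ be the symmetric part of the matrix $D(z)z^{\mathsf T}$. Then $T_{-z}=T_z$, and $T_z=0$ for $z\in V$. From (6) and $1-z\cdot a=|z-a|^2/2$ we obtain, for $a,z\in\mathcal E$,
$$\|T_z-T_a\|\le C\operatorname{dist}(z,a)^{1/2},\qquad|a^{\mathsf T}(T_z-T_a)a|\le C\operatorname{dist}(z,a)^{3/2}.\tag{11}$$

Define even polynomials on the sphere by $F_j(y)=E_y[y^{\mathsf T}T_{z_j}y]$, with $F_{-1}=0$. We claim that
$$\nabla F_j(a)\to D(a)\quad\text{for }a\in\mathcal E.\tag{12}$$
The function $y^{\mathsf T}T_ay$ has extension $(D(a)\cdot y)(a\cdot y)/|y|$, whose gradient at $a$ is $D(a)$. Its difference from $F_j$ is an integral against $\phi_y^2$ over the event $z_j\ne a$. For large $j$ this event has $P_a$-probability $p_j\le N\exp(-c\delta^2L_j)$, where $\delta>0$ is a lower bound on the distances between distinct points of $\mathcal E$. By (9), tangential derivatives of $\phi_y$ have norm $\sqrt{L_j}$. The gradient of the difference at $a$ is therefore $O(\sqrt{L_jp_j})$, which proves (12).

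**Step 2. Small statistics for the increments.** Put $B=T_{z_j}-T_{z_{j-1}}$, omitting the second term when $j=0$, and let
$$Z_j=\frac1{2L_j}\sum_{i=L_j+1}^{2L_j}\big(x_i^{\mathsf T}Bx_i-\operatorname{tr}B\big).$$
The matrix $B$ depends only on the first $L_j$ observations. Since $E_y[xx^{\mathsf T}]=I+2yy^{\mathsf T}$,
$$E_yZ_j=F_j(y)-F_{j-1}(y)\quad\text{for every unit vector }y.\tag{13}$$

Fix $a\in\mathcal E$, and let $\xi=\rho_j+\operatorname{dist}(z_j,a)+\operatorname{dist}(z_{j-1},a)$, again omitting the last term when $j=0$. By (10), each fixed moment of $\xi/\rho_j$ is bounded by an absolute constant, and $P_a\{\xi>6\rho_j\}\le2\epsilon$.

By (11), $\|B\|\le C\xi^{1/2}$, and the mean of $Z_j$ given the first $L_j$ observations is at most $C\xi^{3/2}$ in absolute value. The rank of $B$ is at most four, and unit linear forms are uniformly sub-Gaussian under $P_a$. Conditionally, the centered summands of $Z_j$ thus have subexponential norm at most $C\xi^{1/2}$.

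For an average of $L$ independent centered variables of subexponential norm at most one, Bernstein's inequality [17, Sec. 2.8] bounds the probability of exceeding $s$ in absolute value by $2\exp\{-cL\min(s^2,s)\}$. Since $L_j\rho_j^2=\Lambda$, it follows that with $M_j=C\rho_j^{3/2}$,
$$E_aZ_j^{16}\le M_j^{16},\qquad P_a\{|Z_j|>M_j\}\le3\epsilon\qquad(a\in\mathcal E).\tag{14}$$

**Step 3. Few directions matter at each scale.** Call $a\in\mathcal E$ *active at level $j$* if both of the following hold:

- $\operatorname{dist}(a,V)>\rho_j/2$;
- either $j=0$, or two distinct directions of $V\cup W_j$, not both in $V$, lie within $3\rho_j$ of $a$.

Suppose $\operatorname{dist}(b_i,a)\le\rho_i/2$ for $i=j$ and, if $j\ge1$, for $i=j-1$. If the first condition fails, the corresponding $z_i$ lie in $V$. If the second fails, $z_j$ and $z_{j-1}$ coincide or both lie in $V$. In either case $B=0$. Hence
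$$P_a\{Z_j\ne0\}\le2\epsilon\quad\text{if }a\text{ is inactive at level }j.\tag{15}$$

Let $r=\lceil\log_2(1/\epsilon)\rceil$. Every active $a$ is within $\epsilon\rho_j$ of some $y\in W_{j+r}$. Choose one such $y$ for each active $a$, and let $U_j$ be the set of those chosen. Then
$$\sum_j|U_j|\le(r+8)k\le Ck\Lambda.\tag{16}$$

To prove (16), note that a given $y$ belongs to $W_{j+r}\setminus W_{j-4}$ for at most $r+4$ values of $j$. Suppose instead that $y\in U_j\cap W_{j-4}$. The two directions witnessing the activity of $a$ are within $6\rho_j$ of each other, so one of them, say $y'$, lies in $W_j\setminus W_{j-4}$. We have $\operatorname{dist}(y,y')\le4\rho_j$, while points of $W_{j-4}$ are more than $16\rho_j$ apart. Thus $j$ and $y'$ determine $y$. Each $y'$ occurs for at most four values of $j$, and (16) follows.

**Step 4. Reduction of rank.** Fix $j$ and an integer $q$ with $2L_j\le q<4L_j$. We work in $L^2(\gamma^q)$ and identify a function with the operator of multiplication by it.

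Let $Z^+$ and $Z^-$ be the positive and negative parts of $Z_j1_{\{|Z_j|\le M_j\}}$. Let $\Pi^\pm$ be the orthogonal projection on the span of $\{\sqrt{Z^\pm}\,\phi_y:y\in U_j\}$. Define
$$K=\sqrt{Z^+}\,\Pi^+\sqrt{Z^+}-\sqrt{Z^-}\,\Pi^-\sqrt{Z^-},\qquad Q=Z_j-K.$$
The operator $K$ has norm at most $M_j$ and rank at most $2|U_j|$. Its Hilbert–Schmidt norm therefore satisfies
$$\|K\|_{HS}^2\le2M_j^2|U_j|.\tag{17}$$

We show that, with $\omega=CM_j\epsilon^{1/16}$, for all $a,b\in\pm\mathcal E$,
$$\|Q\phi_a\|\le\omega,\qquad\|Q(\phi_b-\phi_a)\|\le\omega\|\phi_b-\phi_a\|^{3/4}.\tag{18}$$
Write $Q=Q_0+Z'$, where $Z'=Z_j1_{\{|Z_j|>M_j\}}$ and
$$Q_0=\sqrt{Z^+}(I-\Pi^+)\sqrt{Z^+}-\sqrt{Z^-}(I-\Pi^-)\sqrt{Z^-}.$$
Then $\|Q_0\|\le M_j$, and $Q_0\phi_y=0$ for $y\in\pm U_j$.

If $a$ is active, some such $y$ has $\|\phi_a-\phi_y\|\le\sqrt q\,\epsilon\rho_j\le C\sqrt\epsilon$. If $a$ is inactive, (15) gives $\|\sqrt{Z^\pm}\phi_a\|^2\le2\epsilon M_j$. In both cases $\|Q_0\phi_a\|\le CM_j\sqrt\epsilon$. With $\Delta=\phi_b-\phi_a$, it follows that
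$$\|Q_0\Delta\|\le CM_j\min(\sqrt\epsilon,\|\Delta\|)\le CM_j\epsilon^{1/8}\|\Delta\|^{3/4}.$$

For the other term, (14) and the Cauchy–Schwarz inequality give $E_aZ'^8\le CM_j^8\sqrt\epsilon$. Hence $\|Z'\phi_a\|\le CM_j\epsilon^{1/16}$. By Hölder's inequality and $\Delta^2\le2\phi_a^2+2\phi_b^2$,
$$\|Z'\Delta\|\le\Big(\int Z'^8\Delta^2\,d\gamma^q\Big)^{1/8}\|\Delta\|^{3/4}\le CM_j\epsilon^{1/16}\|\Delta\|^{3/4}.$$
This proves (18).

**Step 5. Construction of $u$.** Let $H_i$ be the orthonormal Hermite polynomials. For unit vectors $y,y'$,
$$\langle H_i(y\cdot x),H_{i'}(y'\cdot x)\rangle_\gamma=1_{\{i=i'\}}(y\cdot y')^i.$$
Two integrations by parts show that the coefficient $\beta_q$ of $H_{2q}$ in the absolute value function satisfies
$$\beta_q^2=\frac2\pi\,\frac{4^{-q}\binom{2q}{q}}{(2q-1)^2}\ge cq^{-5/2}.$$

By (9), the map $\phi_y\otimes\phi_y\mapsto H_{2q}(y\cdot x)$ extends to a linear isometry between the spans of these elements. Project $K$ on the first span in the Hilbert–Schmidt inner product, apply the isometry, and divide by $\beta_q$. This gives an even function $u_{j,q}$, of pure Hermite degree $2q$, such that on the sphere
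$$\Phi u_{j,q}(y)=\langle K\phi_y,\phi_y\rangle,\qquad\|u_{j,q}\|_\gamma^2\le CL_j^{5/2}M_j^2|U_j|.$$

Set
$$u=\sum_j\frac1{2L_j}\sum_{2L_j\le q<4L_j}u_{j,q}.$$
By (16), only finitely many terms are nonzero. They have distinct Hermite degrees and so are orthogonal. Therefore
$$\|u\|_\gamma^2\le C\sum_jL_j^{3/2}\rho_j^3|U_j|=C\Lambda^{3/2}\sum_j|U_j|\le Ck\Lambda^{5/2}.\tag{19}$$

**Step 6. The remainder.** Let $e_{j,q}(y)=\langle Q\phi_y,\phi_y\rangle$. By (13), $F_j-F_{j-1}=\Phi u_{j,q}+e_{j,q}$. By (12), on $\pm\mathcal E$,
$$D-\nabla\Phi u=\sum_j\frac1{2L_j}\sum_{2L_j\le q<4L_j}\nabla e_{j,q}.\tag{20}$$

Fix $j,q$ and write $e=e_{j,q}$. Its homogeneous extension is $\langle Q\psi(y),\psi(y)\rangle$, where $\psi(y)=|y|^{1/2}\phi_{y/|y|}$. By (9), the first two derivatives of $\phi_y$ along a unit speed great circle have norms $\sqrt q$ and $\sqrt{3q^2-2q}$. So the first two derivatives of $\psi$ in unit directions are bounded by $C\sqrt q$ and $Cq$ on $1/2\le|y|\le1$.

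Let $a,b\in\pm\mathcal E$, $s=|a-b|>0$ and $\Delta=\phi_b-\phi_a$. Symmetry of $Q$ and Euler's identity give
$$v\cdot\nabla e(a)=2\langle Q\phi_a,\partial_v\psi(a)\rangle$$
and
$$\begin{aligned}(\nabla e(a)-\nabla e(b))\cdot b&=e(a)+(b-a)\cdot\nabla e(a)-e(b)\\&=-\langle Q\Delta,\Delta\rangle-2\langle Q\phi_a,\Delta-\partial_{b-a}\psi(a)\rangle.\end{aligned}$$

If $s\le\rho_j$, then (18) yields
$$|\nabla e(a)-\nabla e(b)|\le C\omega\sqrt q\,\big\{(s\sqrt q)^{3/4}+s\sqrt q\big\},$$
$$|(\nabla e(a)-\nabla e(b))\cdot b|\le C\omega\big\{(s\sqrt q)^{7/4}+(s\sqrt q)^2\big\}.$$
If $s>\rho_j$, we use instead $|e|\le\omega$ and $|\nabla e|\le C\omega\sqrt q$ at $a$ and $b$. The two left sides are then at most $C\omega\sqrt q$ and $C\omega(1+s\sqrt q)$.

Substituting $\omega=C\rho_j^{3/2}\epsilon^{1/16}$ and $q\le4\Lambda\rho_j^{-2}$, we find in both cases
$$\frac{|\nabla e(a)-\nabla e(b)|}{s^{1/2}}+\frac{|(\nabla e(a)-\nabla e(b))\cdot b|}{s^{3/2}}\le C\Lambda\epsilon^{1/16}\min\Big(\frac s{\rho_j},\frac{\rho_j}s\Big)^{1/4}.$$
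The last factor has a sum over $j$ that is bounded uniformly in $s$. Thus (20) gives
$$[D-\nabla\Phi u]\le CA(\log N)N^{-A/16}.$$
For a large absolute $A$ this is at most $1/N$ for every $N\ge2$. With this choice (8) holds, and (19) gives (7). ∎

## IV. CONVERGENCE RESULTS

We now estimate the network from data, restricting attention to threshold units. Let $(X_i,Y_i)_{i=1}^n$, $n\ge3$, be independent copies of $(X,Y)$, where $|Y|\le1$ and $X$ has distribution $\mu$. Put $f^*(x)=E[Y\mid X=x]$. Let $\nu$ be a known distribution from case (A) or (B), and assume that
$$1/\kappa\le d\mu/d\nu\le\kappa.\tag{21}$$
Neither this density nor $\kappa$ need be known.

As in [1], the candidates are discretized, although here only the directions are restricted. Let $\mathcal A$ be a finite set of directions with mutual distances at least
$$\tau=\frac{\log(n|\mathcal A|)}n.$$
Let $\sigma_k(f^*,\mathcal A)$ be the least $L^2(\mu)$ error of a network with at most $k$ directions from $\mathcal A$. The index of resolvability of this class is
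$$R_n(f^*)=\min_{k\ge1}\big(\sigma_k^2(f^*,\mathcal A)+k\tau\big).$$

The criterion is the empirical loss together with a convex penalty on values outside the range of $Y$:
$$J(f)=\mathcal L_n(f)+\int(|f|-1)_+^2\,d\nu,\qquad\mathcal L_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2.$$
The penalty controls the network on regions that the sample misses. Write $\bar f$ for $f$ clipped to $[-1,1]$.

**Definition:** *Complexity regularized synthesis* starts with $V_0=\emptyset$. For $t=1,\dots,n$, it obtains $V_t$ by appending a pair from $\mathcal A$ to $V_{t-1}$ and selects $f_t\in\mathcal N(V_t)$, so that $J(f_t)$ is within $n^{-2}$ of the least value attainable in this way. The estimate is $\hat f_n=\bar f_{\hat t}$, where $\hat t$ minimizes $J(f_t)+\lambda t\tau$.

**Synthesis Convergence Theorem:** *For threshold units, $|Y|\le1$, an input distribution satisfying (21), and $\lambda$ at least a certain absolute constant,*
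$$E\|\hat f_n-f^*\|_\mu^2\le C\min_{k\ge1}\big(\sigma_k^2(f^*,\mathcal A)+k\tau\log^{7/2}n\big)\le C(\log n)^{7/2}R_n(f^*).\tag{22}$$
*The constant $C$ depends only on $\kappa$ and $\lambda$.*

Remarks: When $\delta=(d+1)\log(3n)/n\le1$, one may take $\mathcal A$ to be a maximal $\delta$-separated set. Then $|\mathcal A|\le(3n)^d$ and $\tau\le\delta$, so the complexity term is $O(kd(\log n)/n)$, as in [1]. Moving the directions of a network $\sum c_as_a$ to this grid changes it by at most $\sqrt{2\delta}\sum|c_a|$ in $L^2(\nu)$.

The procedure performs at most $n|\mathcal A|^2$ convex minimizations, each in at most $2n+1$ variables. For this grid the count is polynomial in $n$ when $d$ is fixed. Exhaustive search for a $k$-unit network examines $\binom{|\mathcal A|}{k}$ sets of directions.

*Proof.* The loss is at most four, so we may assume $\tau\le1$. We first obtain two uniform bounds.

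For a class of functions bounded by one, with empirical $L^1$ covering numbers at most $\mathcal C(\cdot)$, Theorem 11.4 of [18] states that
$$\|f-f^*\|_\mu^2\le2(\mathcal L_n(f)-\mathcal L_n(f^*))+2\alpha$$
holds throughout the class, except with probability $14\,\mathcal C(\alpha/40)e^{-\alpha n/2568}$. A clipped linear space of dimension at most $i+1$ has $\mathcal C(s)\le(C/s)^{Ci}$ for $s<1/4$ [18, Theorems 9.4 and 9.5]. Networks with at most $i$ directions lie in a union of at most $|\mathcal A|^i$ such spaces. Take $\alpha$ to be a large multiple of $i\tau$ and sum over $i\ge1$. With probability at least $1-1/n$, every network $f$ with at most $i$ directions from $\mathcal A$ then satisfies
$$\|\bar f-f^*\|_\mu^2\le2(\mathcal L_n(\bar f)-\mathcal L_n(f^*))+C_0i\tau,\tag{23}$$
where $C_0$ is absolute. We require $\lambda\ge C_0$.

For distinct $a,b\in\pm\mathcal A$ we have $\|s_a-s_b\|_\nu^2\ge\tau$. A sum of independent variables in $[0,1]$ exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. So, with probability at least $1-1/n$, all such pairs satisfy
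$$\frac1n\sum_{i=1}^n(s_a-s_b)^2(X_i)\le32\kappa\|s_a-s_b\|_\nu^2.\tag{24}$$

We work on the event where both bounds hold. Put $\Delta(f)=J(f)-\mathcal L_n(f^*)$. Clipping does not increase $\mathcal L_n$, and the penalty equals $\|f-\bar f\|_\nu^2$. Hence (21) and (23) give
$$\|f-f^*\|_\nu^2\le4\kappa\Delta(f)+2\kappa C_0i\tau.\tag{25}$$

Fix a network $g$ with at most $k$ directions from $\mathcal A$. Let $T=\lceil C_2k\log^{7/2}n\rceil$, with $C_2$ large depending on $\kappa$. If $T>n$, the bound for this $k$ is trivial, so assume $T\le n$. Put
$$G_t=\min_{\mathcal N(V_t)}J-J(g),\qquad G^*=\Delta(g)_++T\tau.$$
The sequence $G_t$ is nonincreasing, and $G_0\le J(0)\le1$.

Suppose that $t<T$ and $G_t\ge G^*$. Let $f$ minimize $J$ on $\mathcal N(V_t)$, and let $\ell=-J'(f)$. Then $\ell$ vanishes on $\mathcal N(V_t)$, and convexity gives $\ell(g-f)\ge G_t$. Applying (25) to $f$ and $g$ gives $\|g-f\|_\nu^2\le CG_t$. The norms for $\nu$ and $\gamma$ agree on networks. By the Pair Lemma with $N=3n$, some $w=s_a-s_b\ne0$ with $a,b\in\pm\mathcal A$ therefore satisfies
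$$\frac{\ell(w)^2}{\|w\|_\nu^2}\ge\frac{cG_t}{k\log^{5/2}n}.$$

By (24), for every real $\theta$,
$$J(f+\theta w)\le J(f)-\theta\ell(w)+(32\kappa+1)\theta^2\|w\|_\nu^2.$$
Thus some pair reduces the minimum of $J$ by at least $c'G_t/(k\log^{5/2}n)$, where $c'$ depends only on $\kappa$. Since $G_t\ge T\tau$, this is at least twice the tolerance $n^{-2}$ when $C_2$ is large. Consequently
$$G_{t+1}\le\Big(1-\frac{c'}{2k\log^{5/2}n}\Big)G_t.$$
For large $C_2$ it follows that $G_T\le\max(G^*,1/n)=G^*$.

By (23) and the choice of $\hat t$,
$$\|\hat f_n-f^*\|_\mu^2\le2(\Delta(f_{\hat t})+\lambda\hat t\tau)\le2(\Delta(f_T)+\lambda T\tau)\le4\Delta(g)_++CT\tau.$$

It remains to take expectations. The penalty for $g$ is at most $\kappa\|g-f^*\|_\mu^2$. The cross term in $\mathcal L_n(g)-\mathcal L_n(f^*)$ has mean zero and variance at most $4\|g-f^*\|_\mu^2/n$. Hence
$$E\Delta(g)_+\le(2+\kappa)\|g-f^*\|_\mu^2+1/n.$$
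The exceptional event contributes at most $8/n$ to the risk. Minimizing over $g$ and $k$ proves (22). ∎

## V. CLASSIFICATION

Suppose that $Y\in\{-1,1\}$, and classify by the sign of $\hat f_n$, with ties broken arbitrarily. Let $P_e^{(n)}$ be the probability of error given the sample, and let $P_e^*$ be the Bayes probability of error.

**Synthesis Classification Theorem:** *Under the assumptions of the Synthesis Convergence Theorem,*
$$EP_e^{(n)}-P_e^*\le C(\log n)^{7/4}\sqrt{R_n(f^*)}.$$

*Proof.* The excess probability of error is the integral of $|f^*|$ over the set where the rule differs from the Bayes rule. On that set $|f^*|\le|\hat f_n-f^*|$. Apply the Cauchy–Schwarz inequality and (22). ∎

Apart from the logarithmic factor, this is the bound that [1] gives for global minimization of the squared error criterion.
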